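\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Ord}{{\mathcal O}}
\newcommand{\gre}{\mathbf e}
\newcommand{\lecx}{\prec_{\mathrm{cx}}}
\newcommand{\esp}[1]{{\mathbf E}\left[#1\right]}
\newcommand{\asc}{\alpha_{\mathrm{sc}}}
\newcommand{\aif}{\alpha_{\mathrm{if}}}
\newcommand{\acx}{\alpha_{\mathrm{cx}}}

\begin{document}
\title[Critical speeds for parallel queues]{Critical speeds for the pathwise comparison of parallel queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare $S$ initially empty parallel queues under JSW (Join the Shortest Workload) with $S$ parallel queues in which every customer joins one of the $p$ shortest workloads, $2\le p\le S$. We use Moyal's ordering, which combines weak majorization with the domination of each workload of rank at least $p$. We show that JSW is better than all these systems, for all inputs, if and only if its servers are faster by a factor at least $1+\min(S-1,2p-2)/p$. The semi-cyclic policy is a worst case. Against the policy that uses an idle server if there is one, and the $p$-th shortest workload otherwise, the exact factor is $2$ if $p<S$ and $3/2$ if $p=S$. The same thresholds apply to the minimal stationary JSW profile. This disproves Moyal's conjecture that, against the latter policy, equal speeds suffice at equilibrium. The conjectured ordering can even fail in distribution. We prove that it does hold in distribution for causal stationary regimes, when the service times are i.i.d.\ and independent of the arrivals.
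\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
Take $S$ identical servers, each with its own line, and a stream of customers who are assigned to a line once and for all when they arrive. The state of the system is its \emph{workload profile}: the times that the servers need to clear their lines, sorted increasingly. The reference policy is \emph{Join the Shortest Workload} (JSW), which reproduces the First Come, First Served queue with $S$ servers.

For i.i.d.\ service times, JSW is optimal in several distributional senses; see Wolff \cite{Wolff77,Wolff87}, Foss \cite{Foss80}, and Foss and Chernova \cite{FC01}. On a given sample path another policy may do better \cite{Graham66,Stoyan76}. Moyal \cite{Moyal} found a comparison which does hold path by path. Write $u\prec_p v$ if the profile $u$ is weakly majorized by $v$, and is smaller than $v$ at each of the ranks $p,\dots,S$. Then JSW stays below, for $\prec_p$, the policy that always uses the $p$-th shortest workload. He deduces from this that adding servers to a JSW system reduces its workloads.

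The last section of \cite{Moyal} turns to a more natural competitor, which uses an idle server whenever there is one, and the $p$-th shortest workload otherwise. We call it the \emph{idle-first} policy IF($p$). Its stability is studied in \cite{Moy16}, and a queue-length analogue in \cite{MP}. Moyal observes that the ordering $\prec_p$ between JSW and IF($p$) is lost in the transient regime, and conjectures that it holds at equilibrium.

In this paper we disprove this conjecture for all $2\le p\le S$, and we measure exactly by how much it fails. We let the JSW servers work at speed $\alpha$, those of the competitor at speed $1$, and we find the least $\alpha$ for which $\prec_p$ holds for every input. Against IF($p$), this critical speed is $2$ if $p<S$, and $3/2$ if $p=S$. Extra servers are no substitute for speed: with any number of unit-speed servers, JSW can still be busy when IF($p$) is empty.

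We also solve the problem for the whole class of policies that choose among the $p$ shortest workloads, even with full knowledge of the future. The critical speed is then
\[
1+\frac{\min(S-1,\,2p-2)}{p}.
\]
It is always less than $3$, and can be arbitrarily close to $3$. The semi-cyclic policy of Scheller-Wolf \cite{SW03}, which is the other object of \cite{Moyal}, turns out to be a worst case in this class.

The closest earlier result is a lemma of Phillips, Stein, Torng and Wein \cite{PSTW}, by which the speed $2-1/S$ is enough to compare the \emph{total} amounts of work. It gives the case $p=S$ of the above upper bound. Total work does not control an intermediate coordinate of the profile, and for every $p<S$ our examples show that the speed $2-1/S$ is too small.

The model is described in Section \ref{sec:model}. Section \ref{sec:main} states the transient results and constructs the examples giving the lower bounds. The matching upper bounds are proved in Section \ref{sec:proof}. Section \ref{sec:steady} treats the stationary systems and the conjecture. In Section \ref{sec:law} we show that the conjecture holds in distribution for i.i.d.\ service times.

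\section{The model}
\label{sec:model}

\subsection{Preliminary}
We mostly follow the notation of \cite{Moyal}. The coordinates of $x\in\R^q$ are $x(1),\dots,x(q)$, its increasing rearrangement is $\bar x$, and $\gre_i$ is the $i$-th unit vector. The set of sorted vectors of $\R_+^q$ is $\Ord^q$. Inequalities between vectors are coordinate-wise, as are the operations $x\vee c$, $x\wedge c$ and $(x-c)^+$ for a scalar $c$. Note that $x\le x'$ implies $\bar x\le\overline{x'}$. Inside a vector, $c^{[j]}$ stands for $j$ coordinates equal to $c$. We set
\[
H_x(y)=\sum_{i=1}^q\bigl(x(i)-y\bigr)^+,\qquad y\ge0 .
\]
Throughout the paper,
\[
2\le p\le S\qquad\mbox{and}\qquad m=S-p+1 .
\]

\subsection{Systems of parallel queues}
An \emph{input} is a sequence of pairs $(\sigma_n,\tau_n)\in\R_+^2$. Customer $n$ brings an amount of work $\sigma_n$, and customer $n+1$ arrives $\tau_n$ time units later. Each line is served in order of arrival. No probabilistic assumption is made before Section \ref{sec:steady}.

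\subsubsection*{Joining one of the $p$ shortest workloads}
A \emph{$p$-trajectory} is a sequence $(V_n)$ in $\Ord^S$, with arbitrary initial value, such that
\begin{equation}
\label{eq:V}
V_{n+1}=\overline{\left(V_n+\sigma_n\gre_{r_n}-\tau_n\right)^+},\qquad r_n\in\llbracket1,p\rrbracket .
\end{equation}
Thus $V_n$ is the profile found by customer $n$ in a system of $S$ unit-speed servers, and $r_n$ is the \emph{rank} that this customer joins. The ranks may depend on the whole input.

\subsubsection*{Idle-first systems}
The policy IF($p$) takes $r_n=1$ if $V_n(1)=0$, and $r_n=p$ otherwise.

\subsubsection*{Semi-cyclic systems}
Under SCS($k$), $k\le S-1$, the servers of the last $k$ customers are \emph{frozen}, and the next customer joins a least loaded server among the others. The state consists of the sorted workloads of the $S-k$ available servers, followed by those of the $k$ frozen servers in order of use. The empty state is the zero vector. The state is updated by additions, positive parts, a shift and a sorting, so it depends continuously on the input. We write $V_n$ for its fully sorted version. Since only $k$ servers are excluded, SCS($p-1$) generates a $p$-trajectory.

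\subsubsection*{JSW with faster servers}
Consider $N\ge S$ servers of speed $\alpha\ge1$ under JSW, initially empty. The sorted amounts of work $U_n\in\Ord^N$ and the workload profile $W_n^{\alpha,N}$, in time units, are given by
\begin{equation}
\label{eq:U}
U_0=\mathbf 0,\qquad U_{n+1}=\overline{\left(U_n+\sigma_n\gre_1-\alpha\tau_n\right)^+},\qquad W_n^{\alpha,N}=U_n/\alpha .
\end{equation}
So $W^{\alpha,N}$ is the sequence of Kiefer and Wolfowitz \cite{KW55} for the service times $\sigma_n/\alpha$. We write $W_n^\alpha$ when $N=S$. Systems that we compare always receive the same input.

\section{Main results}
\label{sec:main}
We use the following orderings, from Definition 3 of \cite{Moyal}.

\begin{definition}
For non-negative vectors, $u\lecx v$ means that for every $j$, the sum of the $j$ largest coordinates of $u$ is at most that of $v$. If the sizes differ, the shorter vector is completed by zeros. For $u,v\in\Ord^S$, $u\prec_p v$ means that $u\lecx v$ and that $u(\ell)\le v(\ell)$ for all $\ell\in\llbracket p,S\rrbracket$.
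\end{definition}

The orderings $\prec_S$ and $\lecx$ coincide on $\Ord^S$. We also recall the classical equivalence \cite{MO}
\begin{equation}
\label{eq:cx}
u\lecx v\iff H_u(y)\le H_v(y)\mbox{ for all }y\ge0 .
\end{equation}
Let us say that a property of the two profiles \emph{occurs on an open set of inputs} if there are an integer $n$ and a non-empty open set $G\subset(0,\infty)^{2n}$ such that, when both systems start empty, the property holds for customer $n$ whenever $(\sigma_j,\tau_j)_{0\le j<n}\in G$.

\begin{theorem}[General and semi-cyclic systems]
\label{thm:sc}
Let
\[
\asc=1+\frac{\min(S-1,\,2p-2)}{p}.
\]
\begin{itemize}
\item[(i)] If $\alpha\ge\asc$, then $W^\alpha_n\prec_p V_n$ for every input, every $p$-trajectory and every $n\ge0$.
\item[(ii)] If $1\le\alpha<\asc$, then for SCS($p-1$) the property $V_n(p)=0<W_n^\alpha(p)$ occurs on an open set of inputs.
\end{itemize}
\end{theorem}

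\begin{theorem}[Idle-first systems]
\label{thm:if}
Let $(V_n)$ follow IF($p$). Let $\aif=2$ if $p<S$, and $\aif=3/2$ if $p=S$.
\begin{itemize}
\item[(i)] If $\alpha\ge\aif$, then $W^\alpha_n\prec_p V_n$ for every input, every $V_0$ and every $n\ge0$.
\item[(ii)] If $1\le\alpha<\aif$, then $V_n(p)=0<W_n^\alpha(p)$ occurs on an open set of inputs.
\end{itemize}
\end{theorem}

For the ordering $\lecx$ alone, we obtain the exact trade-off between the speed and the number of the JSW servers.

\begin{theorem}[Additional servers]
\label{thm:cx}
Let $(V_n)$ follow IF($p$) with $S$ servers, let $N\ge S$, and set
\[
\acx=1+\frac{S-p+1}{N-p+2}.
\]
\begin{itemize}
\item[(i)] If $\alpha\ge\acx$, then $W^{\alpha,N}_n\lecx V_n$ for every input, every $V_0$ and every $n\ge0$.
\item[(ii)] If $1\le\alpha<\acx$, then $V_n=\mathbf 0\ne W_n^{\alpha,N}$ occurs on an open set of inputs.
\end{itemize}
\end{theorem}

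Below each threshold, a positive workload is compared with a null one. So the ordering cannot be recovered by allowing a multiplicative constant. Observe also that $\acx>1$ for every $N$.

\subsection{Counter examples}
\label{subsec:counter}
The mechanism is already visible for $S=p=2$ and $\alpha=1$. Let four customers arrive at times $0,1,2,4$, with service times $10,2,10,16$. Under IF($2$) the third customer queues behind the first. The fourth then finds an idle server, and the system is empty at time $20$. Under JSW the fourth customer waits until time $10$, and leaves at time $26$.

We now prove the three assertions (ii). Let $u$ and $v$ be the sorted amounts of work in the JSW system and in its competitor, just after the arrival of customer $n-1$. Then
\[
W_n^{\alpha,N}=(u/\alpha-\tau_{n-1})^+,\qquad V_n=(v-\tau_{n-1})^+ .
\]
It is therefore enough to find a non-empty open set of positive $(\sigma_0,\tau_0,\dots,\sigma_{n-1})$ on which $u$ and $v$ are continuous and
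\begin{equation}
\label{eq:goal}
u(p)>\alpha v(p)\qquad\bigl(\mbox{for Theorem \ref{thm:cx}: }u(N)>\alpha v(S)\bigr).
\end{equation}
Indeed, we then take $\tau_{n-1}$ strictly between $v(p)$ and $u(p)/\alpha$ (respectively, between $v(S)$ and $u(N)/\alpha$).

Each construction starts from a \emph{burst}, that is, a list of customers entering the empty systems at the same instant. For a burst, $u$ does not depend on $\alpha$.

\subsubsection{A worst $p$-trajectory}
\label{subsubsec:worst}
We first construct a burst, and ranks at most $p$, such that $u(p)=\asc v(p)>0$.

If $p=S$ we use Graham's example \cite{Graham66}: $S(S-1)$ customers of size $1$, then one of size $S$. JSW gives $u(S)=2S-1$. Keeping one server for the last customer gives $v(S)=S$.

Let now $p<S$, so that $m\ge2$. The burst consists, in this order, of
\begin{itemize}
\item[(a)] $m$ customers of size $p$;
\item[(b)] $m-1$ customers of size $3p$;
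\item[(c)] $p(p-2)$ customers of size $1$;
\item[(d)] one customer of size $p$.
\end{itemize}
The competitor sends group (a) to rank $1$ and group (b) to rank $p$. Its profile is then $(0^{[p-1]},p,(4p)^{[m-1]})$. It uses group (c) to fill $p-2$ empty servers up to level $p$, and sends (d) to the last empty server. All these ranks are at most $p$, and $v(p)=p$.

Under JSW, group (b) goes to the $m-1$ least loaded servers of the profile $(0^{[p-1]},p^{[m]})$, and brings them to level at least $3p$. Among the $p$ other servers, $h=m\wedge p\ge2$ are at level $p$ and $p-h$ are empty. The first $p(p-h)$ customers of (c) fill the empty ones up to level $p$. The remaining $p(h-2)$ bring all $p$ servers to level $p+h-2$. Customer (d) raises one of them to $2p+h-2<3p$. Since $p+m-2=S-1$, we obtain
\[
u(p)=2p+h-2=p+\min(S-1,2p-2)=\asc\, v(p).
\]

\subsubsection{Semi-cyclic systems}
Call a customer \emph{null} if $\sigma=\tau=0$. Null customers change no workload, but they rotate the frozen servers.

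\begin{lemma}
\label{lemma:null}
Let an SCS($p-1$) system have sorted profile $v$, and feed it with $2p-1$ null customers. For each $r\le p$, one of them joins a server of workload $v(r)$.
\end{lemma}
\begin{proof}
The last $p$ of these customers join distinct servers. So one of them, say $C$, joins a server of workload at least $v(p)$, hence exactly $v(p)$. Every server of workload less than $v(p)$ must then be frozen for $C$. Such a server was therefore joined by one of the $p-1$ customers preceding $C$, and these all belong to the list.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}(ii)]
Under SCS($p-1$), the server of a customer does not depend on that customer's size. By Lemma \ref{lemma:null}, we can thus insert null customers before each customer of the burst of \S\ref{subsubsec:worst}, so that the latter joins a server having the prescribed workload. The insertions do not affect JSW. For the resulting burst, SCS($p-1$) gives $u(p)=\asc v(p)>\alpha v(p)$. Both $u$ and $v$ are continuous in the input, so (\ref{eq:goal}) holds for all positive inputs close enough to this burst.
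\end{proof}

\subsubsection{Idle-first systems}
\begin{proof}[Proof of Theorems \ref{thm:if}(ii) and \ref{thm:cx}(ii)]
We use bursts of the following form, with prescribed ranks:
\begin{itemize}
\item[(a)] $S-1$ customers of a common size $s_a\ge1$, sent to rank $1$;
\item[(b)] one customer of size $0$, the \emph{blocker}, sent to rank $1$;
\item[(c)] $\nu$ customers of size $s_c>0$, sent to rank $p$;
\item[(d)] one customer of size $s_d>0$, sent to rank $1$.
\end{itemize}

For Theorem \ref{thm:if} with $p<S$, take $(s_a,\nu,s_c,s_d)=(1,m-1,2,1)$. Under JSW, the first customer of (c) takes the empty server. We obtain
\[
v=\bigl(1^{[p]},3^{[m-1]}\bigr),\qquad u=\bigl(1^{[p-1]},2,2,3^{[m-2]}\bigr),
\]
so $u(p)=2v(p)$.

For Theorem \ref{thm:cx}, set $K=N-p+2$ and take $(s_a,\nu,s_c,s_d)=(m,m(K-m),1,K)$. In the competitor, group (c) raises the $m$ largest workloads from $m$ to $K$, and (d) joins an empty server. Hence $v(S)=K$. Under JSW, group (c) fills the $N-S+1=K-m$ empty servers up to level $m$. Hence $u(N)=m+K=\acx v(S)$. For $N=S=p$ this ratio is $3/2$, which covers the remaining case of Theorem \ref{thm:if}.

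We must still force IF($p$) to use the prescribed ranks. Let $0<\varepsilon<1/3$, and give the blocker the size $\varepsilon$. Let the customers of (a), (b) and (c) arrive at distinct times in $[0,\varepsilon)$, and (d) at time $3\varepsilon$. The first $S$ customers occupy distinct idle servers. Those of (c) find all servers busy, and join rank $p$. They avoid the server of the blocker, which is the only least loaded one. That server is thus idle before time $2\varepsilon$, and (d) joins rank $1$.

These conclusions rest on strict inequalities, so IF($p$) uses the same ranks in a neighborhood of this input. For fixed ranks, $u$ and $v$ are continuous in the input. As $\varepsilon\to0$ they tend to the vectors computed above, and (\ref{eq:goal}) follows.
\end{proof}

\begin{remark}
No speed extends Theorem \ref{thm:if}(i) to a rank below $p$. Take $m$ customers of size $1$, then $p-1$ blockers, then $p-1$ customers of size $1$ sent to rank $p$. This gives $v(p-1)=0$ and $u=(1^{[S]})$, and the same perturbation applies.
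\end{remark}

\subsection{About the work lemma of \cite{PSTW}}
The lemma of Phillips, Stein, Torng and Wein concerns a schedule on $S$ machines of speed $2-1/S$ which never idles a machine while a job waits. At every time, such a schedule has done at least as much work as any schedule on $S$ unit-speed machines. We make three comments.

\medskip

(1) Applied to each initial segment of the input, this lemma gives the ordering $\lecx$ in Theorem \ref{thm:sc}(i), hence the whole assertion if $p=S$. What is new is the control of the individual workloads of ranks $p,\dots,S-1$, at its exact cost.

\medskip

(2) Lam and To \cite{LamTo} studied the trade-off between speed and number of machines in deadline scheduling, where they obtain the speed $1+(S-1)/N$ with $N$ machines. Our threshold $\acx$ equals this number for $p=2$, and is smaller for $p\ge3$.

\medskip

(3) For $S\ge2p-1$ we have $\asc=3-2/p$, whatever $S$ is. The same constant bounds the competitive ratio of First In, First Out for the maximum flow time on $p$ machines \cite{BCM}. That result concerns a maximum over all jobs at equal speeds, and we do not use it.

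\section{Proofs}
\label{sec:proof}
One step of (\ref{eq:V}) and (\ref{eq:U}) acts on the pair $(u,v)=(U_n,V_n)$ by an \emph{arrival}
\[
(u,v)\mapsto(u',v')=\bigl(\overline{u+s\gre_1},\ \overline{v+s\gre_r}\bigr),
\]
followed by a \emph{drift}
\[
(u,v)\mapsto(u',v')=\bigl((u-\alpha t)^+,\ (v-t)^+\bigr),
\]
where $s,t\ge0$ and $r\le p$. We call a relation between $u$ and $v$ \emph{invariant} if it holds whenever $u=\mathbf 0$ and is preserved by both operations. It then holds for $(U_n,V_n)$ for all $n$. Each of the relations below is obviously true for $u=\mathbf 0$, so we only check the two operations.

We record the effect of an arrival on $v$. First, $v'(p)\ge v(p)$. Next, let $c\ge v(p)$, and let
\begin{equation}
\label{eq:delta}
\delta=s\wedge\bigl(c-v(r)\bigr)
\end{equation}
be the part of the new work that lies below level $c$. Write $\simeq$ for equality up to a permutation of the coordinates. As the first $p$ coordinates of $v\vee c$ are equal,
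\begin{equation}
\label{eq:split}
v'\wedge c\simeq(v\wedge c)+\delta\gre_r,\qquad v'\vee c\simeq(v\vee c)+(s-\delta)\gre_1 .
\end{equation}
Finally, let $v_\flat=(v(1),\dots,v(p-1))$. For the choice $c=v(p)$ we have
\begin{equation}
\label{eq:low}
v'_\flat\simeq v_\flat+\delta\gre_r\ \mbox{ if }r<p;\qquad v'_\flat=v_\flat\mbox{ and }\delta=0\ \mbox{ if }r=p .
\end{equation}
Indeed, if $r<p$, the smaller of $v(r)+s$ and $v(p)$ is $v(r)+\delta$. This number stays among the $p-1$ smallest coordinates, while the larger one belongs to the $m$ largest.

\subsection{Proof of Theorem \ref{thm:sc}(i)}
We use the classical rearrangement inequality \cite{MO}: for $x,z\in\R^q$ and $y\ge0$,
\begin{equation}
\label{eq:sort}
H_{\bar x-\bar z}(y)\le H_{x-z}(y).
\end{equation}
It follows from the convexity of $t\mapsto(t-y)^+$, by removing inversions one at a time. The next lemma is a one-step form of the argument of \cite{PSTW,LamTo}. We need it for vectors of arbitrary sign, and with an additional term.

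\begin{lemma}
\label{lemma:step}
Let $a,b\ge1$ be integers and $\beta\ge1+(b-1)/a$. Let $d\in\R^a$ have smallest coordinate $d(1)$, let $x\in\R_+^b$, and let $R:\R_+\to\R$ be non-increasing. Suppose that
\begin{equation}
\label{eq:step}
R(y)+H_d(\beta y)\le H_x(y)\quad\mbox{for all }y\ge0 .
\end{equation}
Then for any $\delta\ge0$ and $j\le b$, (\ref{eq:step}) also holds for $d+\delta\gre_1$ and $x+\delta\gre_j$.
\end{lemma}
\begin{proof}
Let $\Gamma(y)\ge0$ be the difference between the two sides of (\ref{eq:step}), and fix $y$. We have the identity $(t+\delta-h)^+-(t-h)^+=(\delta-(h-t)^+)^+$. So the increase of the left-hand side exceeds that of the right-hand side by at most $\Delta^+$, where
\[
\Delta=(y-x(j))^+-(\beta y-d(1))^+ .
\]
We may assume that $\Delta>0$. Set $\mu=d(1)\wedge\beta y$. Then $\Delta=(y-x(j))^+-\beta y+\mu$, so $\mu>(\beta-1)y\ge0$. All coordinates of $d$ are at least $\mu$, hence
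\begin{align*}
\Gamma(y)&\ge\Gamma(0)+\sum_{i=1}^a\bigl(d(i)\wedge\beta y\bigr)-\sum_{i=1}^b\bigl(x(i)\wedge y\bigr)\\
&\ge a\mu-by+(y-x(j))^+ .
\end{align*}
Therefore
\[
\Gamma(y)-\Delta\ge(a-1)\mu+(\beta-b)y\ge\bigl(a(\beta-1)-(b-1)\bigr)y\ge0 .\qedhere
\]
\end{proof}

The idea is now to split the work of the competitor into two vectors. The first one, $z$, receives work on its smallest coordinate, as JSW does. The second one, $x$, pays for the excess of $u$ over $z$.

\begin{definition}
For $u,z\in\R_+^S$, $x\in\R_+^b$ and $\beta\ge1$, we write $u\lhd_\beta(z,x)$ if
\[
H_{\bar u-\bar z}(\beta y)\le H_x(y)\quad\mbox{for all }y\ge0 .
\]
\end{definition}
This relation is unchanged if any of the three vectors is permuted. It remains true if $z$ is increased.

\begin{lemma}
\label{lemma:split}
Let $u,z\in\Ord^S$ with $z(1)=\dots=z(a)$, let $x\in\R_+^b$, and let $\beta\ge1+(b-1)/a$. If $u\lhd_\beta(z,x)$, then for all $0\le\delta\le s$ and $j\le b$,
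\[
u+s\gre_1\lhd_\beta\bigl(z+(s-\delta)\gre_1,\ x+\delta\gre_j\bigr).
\]
\end{lemma}
\begin{proof}
Let $d$ consist of the first $a$ coordinates of $u-z$; its smallest coordinate is $d(1)$. Let $R(y)=\sum_{i>a}(u(i)-z(i)-\beta y)^+$. Lemma \ref{lemma:step} gives $H_{u-z+\delta\gre_1}(\beta y)\le H_{x+\delta\gre_j}(y)$ for all $y\ge0$. Since $u-z+\delta\gre_1=(u+s\gre_1)-(z+(s-\delta)\gre_1)$, we conclude by (\ref{eq:sort}).
\end{proof}

The two terms of the minimum in $\asc$ come from two different splittings.

\begin{proposition}
\label{pro:general}
Let $N=S$, and allow all ranks $r\le p$. The following relations are invariant.
\begin{itemize}
\item[(A)] If $\alpha\ge2-1/S$: $\quad u\lhd_\alpha(\mathbf 0,v)$.
\item[(B)] If $\alpha\ge1+(S-1)/p$: $\quad u\lhd_\alpha\bigl((v-c)^+,\,v\wedge c\bigr)$ for all $c\ge v(p)$.
\item[(C)] If $\alpha\ge3-2/p$: $\quad u\lhd_{\alpha-1}\bigl(v\vee v(p),\,v_\flat\bigr)$.
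\end{itemize}
\end{proposition}
\begin{proof}
(A) For an arrival, apply Lemma \ref{lemma:split} with $a=b=S$, $\delta=s$ and $j=r$. After a drift, the inequality at $y$ is the former inequality at $y+t$.

\medskip

(B) For an arrival, let $c\ge v'(p)$, so that $c\ge v(p)$. The first $p$ coordinates of $(v-c)^+=(v\vee c)-c$ vanish. Apply Lemma \ref{lemma:split} with $a=p$, $b=S$, $j=r$ and $\delta$ as in (\ref{eq:delta}). By (\ref{eq:split}), its conclusion is the desired relation at level $c$.

For a drift, let $c\ge v'(p)$, so that $c+t\ge v(p)$. We have
\[
(v'-c)^+=(v-c-t)^+=:z,\qquad v'\wedge c=\bigl((v\wedge(c+t))-t\bigr)^+ .
\]
Since $z\ge\mathbf 0$, we also have $H_{u'-z}(\alpha y)=H_{u-z}(\alpha(y+t))$. So the new inequality at $(c,y)$ is the former one at $(c+t,y+t)$.

\medskip

(C) Set $\beta=\alpha-1\ge1+(p-2)/p$, $c=v(p)$ and $z=v\vee c$. For an arrival, apply Lemma \ref{lemma:split} with $a=p$, $b=p-1$, $j=r\wedge(p-1)$ and $\delta$ as in (\ref{eq:delta}). By (\ref{eq:split}) and (\ref{eq:low}) we obtain $u'\lhd_\beta(v'\vee c,v'_\flat)$. We may then increase $v'\vee c$ to $v'\vee v'(p)$.

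A drift replaces $z$ by $z'=(z-t)^+$ and $v_\flat$ by $(v_\flat-t)^+$. As $z'\ge\mathbf 0$ and $z'\ge z-t$, we have for each $i$
\begin{align*}
\bigl(u'(i)-z'(i)-\beta y\bigr)^+&=\bigl(u(i)-\alpha t-z'(i)-\beta y\bigr)^+\\
&\le\bigl(u(i)-z(i)-\beta(y+t)\bigr)^+ .
\end{align*}
The sum over $i$ is thus at most $H_{v_\flat}(y+t)=H_{v'_\flat}(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}(i)]
Let $(u,v)=(U_n,V_n)$. The speed $\asc$ is the smaller of $1+(S-1)/p$ and $3-2/p$, and both are at least $2-1/S$. By (A),
\begin{equation}
\label{eq:units}
H_{u/\alpha}(y)=\alpha^{-1}H_u(\alpha y)\le H_v(y),\qquad y\ge0,
\end{equation}
so $W_n^\alpha\lecx V_n$ by (\ref{eq:cx}). Moreover, (B) or (C) holds. Take $y=c=v(p)$ in that relation, so that its right-hand side vanishes. In both cases we obtain, for $\ell\ge p$,
\[
u(\ell)\le v(\ell)+(\alpha-1)v(p)\le\alpha v(\ell).\qedhere
\]
\end{proof}

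\subsection{Proof of Theorems \ref{thm:if}(i) and \ref{thm:cx}(i)}
Under IF($p$), either $r=p$, or $r=1$ and $v(1)=0$. By (\ref{eq:low}), an arrival can then only change $v_\flat$ by replacing a zero with $\delta$. This allows for stronger invariants.

\begin{proposition}
\label{pro:two}
Let $N=S$ and $\alpha\ge2$. Under IF($p$), the following relation is invariant: with $z=v\vee v(p)$,
\[
u\le\overline{z+x}\quad\mbox{for some }x\simeq\bigl(v_\flat,0^{[m]}\bigr).
\]
\end{proposition}
\begin{proof}
A drift preserves the relation, because $(z+x-\alpha t)^+\le(z-t)^++(x-t)^+$.

Consider an arrival. Let $c=v(p)$, and let $\delta$ be as in (\ref{eq:delta}). The first $p$ coordinates of $z$ equal $c$, and $x$ has at most $p-1$ non-zero coordinates. By permuting the first $p$ coordinates of $x$, we may thus assume that $x(1)=0$. The first coordinate of $z+x$ is then a smallest one, so
\[
u'\le\overline{z+x+s\gre_1}=\overline{\bigl(z+(s-\delta)\gre_1\bigr)+\bigl(x+\delta\gre_1\bigr)} .
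\]
The vector $x+\delta\gre_1$ is obtained from $x$ by replacing a zero with $\delta$, hence $x+\delta\gre_1\simeq(v'_\flat,0^{[m]})$. Apply to both summands a permutation that sorts the first one. By (\ref{eq:split}), the first summand becomes $v'\vee c\le v'\vee v'(p)$, which gives the relation for $(u',v')$.
\end{proof}

\begin{proposition}
\label{pro:more}
Let $N\ge S$, $K=N-p+2$ and $\alpha\ge1+m/K$. Set $z=(0^{[K-1]},v_\flat)\in\Ord^N$ and $x=(v(p),\dots,v(S))\in\Ord^m$. Under IF($p$), the following relation is invariant:
\begin{equation}
\label{eq:more}
\sum_{i=1}^N\Bigl((u(i)-\alpha y)^+-(z(i)-y)^+\Bigr)^+\le H_x(y)\quad\mbox{for all }y\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
After a drift, the inequality at $y$ is the former inequality at $y+t$. We turn to arrivals, and denote by $z'$ and $x'$ the vectors associated with $v'$. By (\ref{eq:sort}), it is enough to check (\ref{eq:more}) for some pairing of the coordinates of $u'$ and $z'$.

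Let $g_i(y)$ be the $i$-th term of the sum before the arrival. It equals $(u(i)-\alpha y-(z(i)-y)^+)^+$, which is non-increasing in $y$ since $\alpha\ge1$. It reduces to $(u(i)-\alpha y)^+$ when $z(i)=0$.

\medskip

\noindent\emph{Case $r=p$.} Here $z'=z$ and $x'\simeq x+s\gre_1$. As $m\le K$, we have $(m-1)/(K-1)\le m/K$. The result follows from Lemma \ref{lemma:step} with $\beta=\alpha$, $a=K-1$, $b=m$, $d=(u(1),\dots,u(a))$, $R=\sum_{i>a}g_i$ and $\delta=s$.

\medskip

\noindent\emph{Case $r=1$ and $v(1)=0$.} Now the first $K$ coordinates of $z$ vanish. Apply Lemma \ref{lemma:step} in the same way, but with $a=K$, $b=m+1$ and the vector $(0,x)$, adding $s$ to its first coordinate. With $g=\sum_{i\ge2}g_i$, this gives
\begin{equation}
\label{eq:more2}
(u(1)+s-\alpha y)^++g(y)\le H_x(y)+(s-y)^+ .
\end{equation}
Let $\delta=s\wedge v(p)$. Then $z'\simeq z+\delta\gre_1$, and $x'$ is obtained by replacing $v(p)$ with $s\vee v(p)$. Hence
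\[
H_{x'}(y)=H_x(y)+(s-y)^+-(\delta-y)^+\ge H_x(y).
\]
Pair the coordinates of $u+s\gre_1$ with those of $z+\delta\gre_1$. The new sum is
\[
\Bigl((u(1)+s-\alpha y)^+-(\delta-y)^+\Bigr)^++g(y).
\]
If its first term is positive, it is at most $H_{x'}(y)$ by (\ref{eq:more2}). Otherwise it equals $g(y)\le H_x(y)\le H_{x'}(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cx}(i)]
By (\ref{eq:more}), the pair $(u,v)=(U_n,V_n)$ satisfies $H_u(\alpha y)\le H_z(y)+H_x(y)=H_v(y)$ for all $y\ge0$. We conclude as in (\ref{eq:units}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:if}(i)]
If $p=S$, this is Theorem \ref{thm:cx}(i) with $N=S$. Otherwise $\alpha\ge2$, and $W_n^\alpha\lecx V_n$ by Proposition \ref{pro:general}(A). In Proposition \ref{pro:two}, every coordinate of $x$ is at most $v(p)$. So $u(\ell)\le v(\ell)+v(p)\le\alpha v(\ell)$ for $\ell\ge p$.
\end{proof}

\section{At equilibrium}
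\label{sec:steady}

\subsection*{Stationary regimes}
Let now $(\sigma_n,\tau_n)_{n\in\mathbb Z}$ be stationary, ergodic and integrable, with $\tau_0>0$ a.s. Start the JSW system empty at customer $-j$. The profile found by customer $0$ increases with $j$, and its limit $W_\infty^{\alpha,N}$ is the minimal stationary profile of Loynes \cite{Loynes62}. This is the stationary profile considered in \cite{Moyal}. It is finite if $\esp{\sigma_0}<\alpha N\esp{\tau_0}$. We again omit $N$ when $N=S$.

A \emph{stationary regime} of IF($p$) or SCS($p-1$) is a sequence of finite states, indexed by $\mathbb Z$, that obeys the policy and is jointly stationary with the input. It may be defined on an extension of the probability space, and need not be unique. We write $V_\infty$ for the sorted profile found by customer $0$. The regime is \emph{causal} if the state found by customer $n$ is a function of $(\sigma_j,\tau_j)_{j<n}$.

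A causal regime exists at least when $\esp{\sigma_0}<\esp{\tau_0}$. Indeed, the total workload of any $p$-trajectory satisfies
\[
H_{V_{n+1}}(0)\le\bigl(H_{V_n}(0)+\sigma_n-\tau_n\bigr)^+ .
\]
Infinitely many customers, in both directions of time, find the stationary single-server queue empty \cite{Loynes62}. If the policy is started empty at one of them, it is empty at all the later ones. This defines a causal regime.

\subsection*{Critical speeds in steady state}

\begin{theorem}
\label{thm:steady}
Consider either SCS($p-1$) with $\alpha_*=\asc$, or IF($p$) with $\alpha_*=\aif$. Let $\mathcal E=\{V_\infty(p)=0<W_\infty^\alpha(p)\}$.
\begin{itemize}
\item[(i)] If $\alpha\ge\alpha_*$, then $W_\infty^\alpha\prec_pV_\infty$ a.s., for every stationary regime.
\item[(ii)] Let $1\le\alpha<\alpha_*$. Suppose that the pairs $(\sigma_n,\tau_n)$ are i.i.d., that their law charges every non-empty open subset of $(0,\infty)^2$, and that $\esp{\sigma_0}<S\esp{\tau_0}$. Then $\mathbf P(\mathcal E)>0$ for every causal regime.
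\item[(iii)] Let $1\le\alpha<\alpha_*$ and $\varepsilon>0$. There is a stationary ergodic input, periodic and with $\esp{\sigma_0}<\varepsilon\esp{\tau_0}$, for which each of the two systems has a unique stationary regime and $\mathbf P(\mathcal E)>1-\varepsilon$.
\end{itemize}
The same assertions hold for IF($p$) against $N\ge S$ JSW servers, with $\alpha_*=\acx$, the ordering $\lecx$, and $\mathcal E=\{V_\infty=\mathbf 0\ne W_\infty^{\alpha,N}\}$.
\end{theorem}

\begin{proof}
(i) The transient upper bounds allow any initial state for the competitor. Apply them from customer $-j$ on, and let $j\to\infty$. The limit is finite, being bounded by $V_\infty(S)$, and the orderings are closed.

\medskip

(ii) Let $G\subset(0,\infty)^{2n}$ be the open set given by the transient lower bound. Choose $M$ such that, with positive probability, customer $-n-1$ finds no workload larger than $M$ in either system. This event depends only on the earlier input. Independently of it, and with positive probability, $\tau_{-n-1}>M+\sigma_{-n-1}$ and $(\sigma_j,\tau_j)_{-n\le j<0}\in G$. Customer $-n$ then finds both systems empty, and $\mathcal E$ occurs.

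\medskip

(iii) Take $n$ customers whose input lies in $G$, and let $\eta=W_n^\alpha(p)>0$. Append $L$ customers with $\sigma=\tau=\eta/L$. In the competitor, each of them joins an empty server and has left when the next one arrives, so each of them finds $V(p)=0$. In the JSW system, the $i$-th of them finds $W^\alpha(p)\ge\eta-(i-1)\eta/L>0$.

Let $\Sigma$ be the total work of these $n+L$ customers. Replace the last inter-arrival time by some $T>(\Sigma+1)\vee(\Sigma/\varepsilon)$, and repeat the block periodically, with a uniform phase. This input is stationary and ergodic, and $\esp{\sigma_0}<\varepsilon\esp{\tau_0}$.

In either system, the largest workloads $\xi_k$ found at the beginnings of successive blocks satisfy $\xi_{k+1}\le(\xi_k-1)^+$. Thus $\xi_0>0$ forces $\xi_{-k}>k$ for all $k$, which has probability zero in a stationary regime. So the unique stationary regime starts each block empty, and $\mathbf P(\mathcal E)\ge L/(n+L)$. It remains to take $L$ large.

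For $N$ servers the proof is the same, with the largest coordinates in place of those of rank $p$.
\end{proof}

Take $\alpha=1$ and the policy IF($p$). The conjecture of Section 6 of \cite{Moyal} is that $W^1_\infty\prec_pV_\infty$. By (ii), it fails as an almost sure statement for every $2\le p\le S$, already for Poisson arrivals and independent exponential service times with $\esp{\sigma_0}<\esp{\tau_0}$. By (iii), it also fails in distribution under stationary ergodic assumptions, since we can have
\[
\mathbf P\bigl(W^1_\infty(p)>0\bigr)>1-\varepsilon\qquad\mbox{and}\qquad\mathbf P\bigl(V_\infty(p)>0\bigr)<\varepsilon .
\]
By the last part of the theorem, the same is true of the total workloads, however many unit-speed servers are given to JSW.

\section{A comparison of allocation policies in distribution}
\label{sec:law}
One form of the conjecture survives. In this section $\alpha=1$ and $N=S$, and the service times are i.i.d.\ and independent of the inter-arrival times. Let $\mathcal F_n$ be generated by $V_0$, all the inter-arrival times, $\sigma_0,\dots,\sigma_{n-1}$ and $r_0,\dots,r_n$. We call a random $p$-trajectory \emph{blind} if $(\sigma_j)_{j\ge n}$ is independent of $\mathcal F_n$ for each $n\ge0$. Causal regimes of IF($p$) and SCS($p-1$) are blind.

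\begin{theorem}
\label{thm:law}
Let the service times be i.i.d.\ and independent of the arrivals. For every blind $p$-trajectory and every $n\ge0$, the laws of $W_n^1$ and $V_n$ have a coupling under which $W_n^1\prec_pV_n$ a.s. In the setting of Section \ref{sec:steady}, the same is true of $W^1_\infty$ and $V_\infty$, for every causal regime of IF($p$) or SCS($p-1$).
\end{theorem}

For the ordering $\lecx$, comparisons of this kind are classical \cite{Foss80,FC01,Wolff87}. Our proof uses the same tools, namely Wolff's relabeling of the service times in the order in which services begin, and a change of one decision at a time as in Foss's induction. The additional point is that, for a $p$-trajectory, the workloads of rank at least $p$ are order statistics of the departure times.

\begin{lemma}
\label{lemma:one}
Fix $v\in\Ord^S$, $r\le p$, $h\ge1$ and $\tau_0,\dots,\tau_{h-1}$, and let $\sigma_0,\dots,\sigma_{h-1}$ be i.i.d. Starting from $v$, send customer $0$ to rank $r$ and the others to rank $1$, and let $X^r$ be the profile found by customer $h$. Then the laws of $X^1$ and $X^r$ have a coupling under which $X^1\prec_pX^r$.
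\end{lemma}
\begin{proof}
Let $T_j=\tau_0+\dots+\tau_{j-1}$. We regard the initial workloads as $S$ additional customers, who begin service at time $0$.

\medskip

\noindent\emph{Step 1: profiles and departure times.} Consider any $p$-trajectory. Let $s_j$ and $D_j$ be the service and departure times of the customers preceding $h$, including the additional ones. Counting the work that these customers leave at time $T_h+y$ gives
\begin{equation}
\label{eq:work}
H_{V_h}(y)=\sum_j s_j\wedge(D_j-T_h-y)^+ .
\end{equation}
Moreover, for $\ell\ge p$,
\begin{equation}
\label{eq:rank}
V_h(\ell)\mbox{ is the $(S-\ell+1)$-th largest of the numbers }(D_j-T_h)^+ .
\end{equation}
Indeed, the coordinates of $V_h$ are the numbers $(D_j-T_h)^+$ of the last customers of the $S$ lines. Any other customer $j$ is followed in its line by some customer $i<h$. Since $T_n+V_n(p)$ is non-decreasing in $n$, we have $D_j\le T_i+V_i(p)\le T_h+V_h(p)$, which proves (\ref{eq:rank}).

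\medskip

\noindent\emph{Step 2: relabeling.} In the system defining $X^r$, let $B_j$ be the time at which customer $j$ begins service. Then $B_0=v(r)$ and $B_1\le\dots\le B_{h-1}$. Let $\kappa$ be the number of $j\in\llbracket1,h-1\rrbracket$ with $B_j<B_0$.

Customers $1,\dots,\kappa$ avoid the server of customer $0$. So $\kappa$ can be computed by running JSW on the other $S-1$ servers, until a customer is unable to start before $B_0$. Hence $\{\kappa=j\}=\{(\sigma_1,\dots,\sigma_j)\in A_j\}$, where the sets $A_j\times\R_+^{h-1-j}$, $0\le j<h$, form a Borel partition of $\R_+^{h-1}$. Set
\[
\bigl(\pi(0),\dots,\pi(h-1)\bigr)=(1,\dots,\kappa,0,\kappa+1,\dots,h-1),
\]
and let $\sigma'_i=\sigma_{\pi(i)}$ and $b_i=B_{\pi(i)}$. By exchangeability,
\[
\mathbf P\bigl(\sigma'\in\cdot\,,\ \kappa=j\bigr)=\mathbf P\bigl(\sigma\in\cdot\,,\ (\sigma_0,\dots,\sigma_{j-1})\in A_j\bigr).
\]
Summing over $j$ shows that $\sigma'$ has the same law as $\sigma$. By construction the $b_i$ are non-decreasing, $b_i\ge T_i$, and $\pi$ respects the order within each line.

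\medskip

\noindent\emph{Step 3: comparison.} Run JSW from $v$ with the service times $\sigma'$, and let $B'_i$ be its starting times. We claim that $B'_i\le b_i$. Assume this for the indices below $i$.

In the first system, the additional customers and $\pi(0),\dots,\pi(i-1)$ have all started by time $b_i$. Those who leave strictly after $b_i$ are thus on distinct servers, none of which is the server of $\pi(i)$. So there are at most $S-1$ of them. By the induction hypothesis, the corresponding services end no later in the JSW system. One of its servers has therefore finished with the earlier customers by time $b_i\ge T_i$, and $B_i'\le b_i$.

The two systems thus perform the same services, and each one ends no later under JSW. We conclude by (\ref{eq:cx}), (\ref{eq:work}) and (\ref{eq:rank}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Let $F$ be bounded, Borel and $\prec_p$-non-decreasing on $\Ord^S$. For $0\le j\le n$, let $Y_j$ be the profile found by customer $n$ if, from $V_0$, we use the ranks $r_0,\dots,r_{j-1}$ and then rank $1$. We have $Y_n=V_n$, and $Y_0\ge W_n^1$ by monotonicity of JSW. Lemma \ref{lemma:one}, applied conditionally on $\mathcal F_j$, gives $\esp{F(Y_j)}\le\esp{F(Y_{j+1})}$. Hence $\esp{F(W_n^1)}\le\esp{F(V_n)}$.

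By Strassen's theorem \cite[Theorem 1]{KKO}, on a Polish space with a closed partial order, such an inequality for all bounded measurable non-decreasing $F$ is equivalent to the existence of an ordered coupling. This proves the first assertion.

In a causal regime, $V_n$ has the law of $V_\infty$ for all $n$. The couplings just obtained are tight, since $W_n^1(S)\le V_n(S)$ under them. As $W_n^1$ converges in law to $W_\infty^1$ and $\prec_p$ is closed, any limit point is the required coupling.
\end{proof}

For lightly loaded M/M systems, JSW is thus better than IF($p$) in distribution for the full ordering $\prec_p$. Yet, by Theorem \ref{thm:steady}, it needs the speed $\aif$ to be almost surely better on a common input.

We leave two questions open. We have not determined the critical speed for a single coordinate $\ell$ with $p<\ell<S$. For $p<S$, we have not determined either how the thresholds of Theorems \ref{thm:sc} and \ref{thm:if} change when JSW is given $N>S$ servers.

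\end{document}
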